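# The Space–Error Trade-off of Private Streaming Convolution via Frequency Binning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorization mechanisms release weighted sums of a stream under differential privacy by adding correlated noise, and generating this noise takes memory. Andersson and Pagh used *binning* to obtain nearly optimal error for continual counting in sublinear space, and asked about other query matrices. We determine the trade-off between space and error for every convolution, on streams that are long compared with the filter. The answer is tight up to a factor $1+\xi$ in error and, for fixed $\xi$, polylogarithmic factors in space. It is given by binning *frequencies*: a noise generator with $b$ bits of memory, even a time-varying, nonlinear and non-Gaussian one, does essentially no better than Gaussian noise whose power spectrum is constant on $O(b/\xi)$ intervals. For sliding windows of length $W$, the optimal squared error in space $W^s$ is $(s+(1-s)\pi/\sqrt8)^2+o(1)$ times the unrestricted optimum, so nearly optimal error needs nearly linear space. Among all non-increasing filters, the worst-case price of logarithmic space is exactly $\pi^2/8$.

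## I. Introduction

Many statistics published under *continual observation* [5], [6] are weighted sums of the recent past. They are described by a nonzero real *filter* $g=(g_0,\dots,g_{W-1})$ with $W\ge2$, where we set $g_t=0$ for all other $t$. On a stream $\mathbf x$ of length $n\ge W$, the task is to release $A\mathbf x$ privately, one entry at a time, where $A_{j,l}=g_{j-l}$. The all-ones filter gives *sliding-window* sums. Non-negative, non-increasing filters give *decaying* sums.

A *factorization mechanism* [7] writes $A=LR$ and releases $A\mathbf x+L\mathbf z$ for a Gaussian vector $\mathbf z$. The most accurate choices of $L$ can require storing much of $\mathbf z$. For vector-valued data this cost is paid in every coordinate.

Two remedies are known for continual counting. Dvijotham et al. [2] use Toeplitz matrices with rational generating functions. Andersson and Pagh [1] merge similar entries in each row of $\sqrt A$ into bins. They match the error of the square-root factorization within $1+\xi$ in space $O_\xi(\sqrt n\log n)$, and extend this to momentum and weight decay.

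Binned matrices need not be Toeplitz, and in the experiments of [1] they sometimes beat every Toeplitz factorization. Andersson and Pagh suggest that binning is the more versatile method, and ask which other query matrices it suits. This raises two questions. For which filters can *any* method be nearly optimal in small space? And how much space can be saved by giving up Toeplitz structure?

### A. Our contributions

We use the space measure of [1], extended to rectangular matrices.

**Definition 1.** A matrix $L$ with $n$ rows has *space complexity at most $q$* if $L\mathbf z$ can be computed with a state in $\mathbb R^q$, initially zero, as follows. Step $t$ reads any number of new entries of $\mathbf z$. It applies a linear map, which may depend on $t$, to these entries and the state, obtaining $(L\mathbf z)_t$ and the next state.

We also consider arbitrary noise generators that keep $b$ bits between steps (Definition 3). One quantity governs both models. Let $a(\theta)=\sum_t g_te^{it\theta}$.

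**Definition 2.** A *frequency binning* $\mathcal B$ is a partition of $[0,\pi]$ into intervals. We set

$$\operatorname{cost}(\mathcal B)=\frac1\pi\sum_{B\in\mathcal B}\Big(|B|\int_B|a|^2\Big)^{1/2},\qquad \Phi_k=\min_{|\mathcal B|\le k}\operatorname{cost}(\mathcal B).$$

The value $\Phi_1^2=\|g\|_2^2$ is the error of independent noise. As $k$ grows, $\Phi_k$ decreases to $\Gamma=\frac1\pi\int_0^\pi|a|$, and $\Gamma^2$ is the optimal error on long streams with unlimited space. Below, MeanSE and MaxSE denote mean and maximum squared error.

**Theorem 1.** *Let $g$ be any filter, let $\xi\in(0,1)$, and let $q,b\ge1$.*

*(a) Every factorization $A=LR$ in which $L$ has space complexity at most $q$ satisfies*

$$\mathrm{MeanSE}\ge(1-\xi)(1-W/n)^2\,\Phi_k^2,\qquad k=\lceil7q\xi^{-1}\ln(16W/\xi^2)\rceil.$$

*(b) Every private $b$-bit noise generator satisfies the same bound with $k=\lceil5b/\xi\rceil$.*

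*(c) For every $k$ there is a lower-triangular Toeplitz factorization with $\mathrm{MaxSE}\le(1+\xi)\Phi_k^2$, where $L$ has a rational generating function and space complexity $O(k\log^2(kW/\xi))$. A private generator with $O(k\log^3(kn/\xi))$ bits achieves the same bound.*

Combining the three parts answers the second question.

**Corollary 1.** *Let $\xi\le1/2$ and $n\ge W/\xi$. Any factorization of space complexity $q$ can be replaced by a rational Toeplitz factorization of space complexity $O(q\xi^{-1}\log^3(qW/\xi))$ whose MaxSE is at most $1+O(\xi)$ times the original MeanSE. For a private $b$-bit generator, space $O(b\xi^{-1}\log^2(bW/\xi))$ suffices.*

Theorem 1 reduces the first question to evaluating $\Phi_k$. We carry this out for sliding windows.

**Theorem 2.** *Let $g$ be the all-ones filter, $n\ge W\ln W$ and $\ln^7W\le q\le W$. As $W\to\infty$, the optimal MeanSE and the optimal MaxSE in space complexity $q$ both equal*

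$$\Big(\frac4{\pi^2}\ln q+\frac{\sqrt2}{\pi}\ln\frac Wq\pm O(\ln\ln W)\Big)^2.$$

*The lower bound also holds for private $q$-bit generators, and so does the upper bound if $n\le W^{O(1)}$.*

In particular, for $n=\lceil W\ln W\rceil$ and fixed small $\xi$, matching the square-root factorization within $1+\xi$ takes space at least $n^{1-5\xi}$. So neither binning nor any other linear streaming algorithm can extend the guarantee of [1] to sliding windows. In space $W^{o(1)}$ one loses a factor $\pi^2/8-o(1)$. No decaying sum is worse.

**Theorem 3.** *For every $\xi>0$ and every non-negative, non-increasing filter, there is a Toeplitz factorization with space complexity $O_\xi(\log W)$ and $\mathrm{MaxSE}\le(\pi^2/8+\xi)\Gamma^2$. The constant $\pi^2/8$ cannot be lowered, even in space $W^{o(1)}$.*

### B. Sketch of technical ideas

The difficulty in the lower bound is that the noise need not be stationary. Averaging its covariance $\Sigma$ over time shifts makes it stationary but loses the space bound, because averages of rank-one covariances can have any spectrum.

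We average the resolvents $(\Sigma+sI)^{-1}$ instead. Their off-diagonal blocks have both small rank and small norm, so their averages have small total variation as functions of frequency. Integrating over $s$ gives a spectrum $S$ that is essentially as accurate as $\Sigma$ and for which $\ln S$ has small total variation. Such a spectrum can be binned.

For non-Gaussian noise, we replace the resolvent by the Fisher information matrix after adding white noise of variance $s$. De Bruijn's identity bounds the integral of its off-diagonal blocks by the entropy of the generator's state.

Theorem 3 rests on a comparison of $L^1$ and $L^2$ norms. It uses the fact that all non-constant Taylor coefficients of $\sqrt{1-w}$ have the same sign.

### C. Limitations

Because of the factor $(1-W/n)^2$, our bounds are sharp only for $n\gg W$. They say nothing about counting itself, where $W=n$.

As in [1], we charge only for the noise. Computing $A\mathbf x$ may itself require storing $W$ inputs, unless the exact answers are supplied or expirations arrive as deletions.

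The bit model covers additive, data-independent noise that is private in every dimension. It allows real arithmetic within a step, and it does not cover computational privacy based on a pseudorandom seed. Finally, the hidden constant in Theorem 3 is doubly exponential in $1/\xi$.

### D. Related work

Le Ny and Pappas [8] showed that $\Gamma^2$ is the optimal error of time-invariant factorizations, and that rational filters of growing degree approach it. Fawaz, Muthukrishnan and Nikolov [9] gave nearly optimal mechanisms for circular convolution. Private decaying and window sums are studied in [10]–[12]. Henzinger, Kalinin and Upadhyay [3] binned the factorization of [12] for counting, and listed sliding windows as an open direction.

The closest lower bounds are those of Andersson and Yehudayoff [4], who bound the space needed to multiply exactly by a *given* Toeplitz matrix. Our bounds hold for all factorizations of a given accuracy. The lower bounds of [2] for a fixed number of buffers are numerical and concern Toeplitz factorizations for counting. The bounds of Cohen and Strauss [13] concern storing the data, and those of Epasto, Lyu and Manurangsi [14] concern different private streaming problems. We know of no earlier lower bound on the noise memory needed for nearly optimal window sums.

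Several of our tools are borrowed. Lemma 2 is a finite-matrix analogue of the smoothness of symbols of trace-class Hankel operators [15]. Lemma 5 bounds Wyner's common information [16] between past and future. Lemma 4 is in the spirit of the central limit theorems for privacy in [17]. Lemma 6 uses Newman's approximation of the sign function [18]. That correlated Gaussians can be generated exactly from a message of finite entropy, as in Lemma 7, was shown by Li and El Gamal [19].

## II. Introducing the problem

### A. Preliminaries

*1) Linear algebra.* We write $\|M\|_*$ for the sum of the singular values of $M$, and $M^{(t)}$ for its block with rows $>t$ and columns $\le t$. The largest Euclidean norms of a row and of a column are $\|M\|_{2\to\infty}$ and $\|M\|_{1\to2}$.

*2) Frequencies.* Let $\langle F\rangle=\frac1\pi\int_0^\pi F(\theta)\,d\theta$. Fourier inversion gives $|g_t|\le\Gamma$, so

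$$|a|\le W\Gamma,\qquad\langle|a|^2\rangle=\|g\|_2^2\le W\Gamma^2.\tag{1}$$

By Cauchy–Schwarz, refining a binning does not increase its cost, and each bin $B$ contributes at least $\frac1\pi\int_B|a|$.

*3) Differential privacy.* A mechanism is $(\varepsilon,\delta)$-DP if its output distributions $P,Q$ on any neighboring inputs satisfy $P(E)\le e^\varepsilon Q(E)+\delta$ for all events $E$. Streams in $\mathbb R^{n\times d}$ are neighbors if they differ in one row, by a vector of Euclidean norm at most 1.

Fix $\varepsilon>0$ and $\delta\in(0,1)$. Let $C_{\varepsilon,\delta}$ be the least variance for which the Gaussian mechanism with sensitivity 1 is $(\varepsilon,\delta)$-DP. We measure all squared errors in units of $C_{\varepsilon,\delta}$.

### B. Factorization mechanisms and noise generators

A factorization $A=LR$ is run with independent Gaussian entries of $\mathbf z$ of variance $C_{\varepsilon,\delta}\|R\|_{1\to2}^2$. It is then private in every dimension $d$, with errors

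$$\mathrm{MeanSE}=\tfrac1n\|L\|_F^2\|R\|_{1\to2}^2\ \le\ \mathrm{MaxSE}=\|L\|_{2\to\infty}^2\|R\|_{1\to2}^2.$$

**Definition 3.** A *$b$-bit noise generator* starts in a fixed state $\sigma_0$. At step $t$ it draws an output $Y_t\in\mathbb R$ and a discrete state $\sigma_t$ from an arbitrary joint distribution that depends only on $t$ and $\sigma_{t-1}$. Each $\sigma_t$ has entropy at most $b$ bits. The generator is *private* if, for every $d$, adding independent copies of $Y$ to the columns of $AX$ is $(\varepsilon,\delta)$-DP on $X\in\mathbb R^{n\times d}$. Its MeanSE and MaxSE are the mean and maximum over $t$ of $\mathbb E[Y_t^2]/C_{\varepsilon,\delta}$.

### C. Factorizations from spectra

A *spectrum of degree $q$* is a ratio of two polynomials in $\cos\theta$, each of degree at most $q$ and positive for all $\theta$. The following is standard; compare [2], [8].

**Lemma 1.** *A spectrum $S$ of degree $q$ yields a lower-triangular Toeplitz factorization with rational generating functions, space complexity at most $q$, and $\mathrm{MaxSE}\le\langle S\rangle\langle|a|^2/S\rangle$.*

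*Proof.* By the Fejér–Riesz theorem, $S(\theta)=|p(e^{i\theta})/r(e^{i\theta})|^2$ for real polynomials $p,r$ of degree at most $q$ with no zeros in the closed unit disc. Let $L$ and $R$ have generating functions $p/r$ and $(r/p)\sum_tg_tx^t$. Parseval's identity gives the error bound. To stream $L\mathbf z$, solve $\sum_jr_jw_{t-j}=\mathbf z_t$ for $w_t$ and output $\sum_jp_jw_{t-j}$. Only the last $q$ values of $w$ are kept. ∎

## III. Approximation by frequency binning

### A. Small off-diagonal blocks force a slowly varying spectrum

Let $m=n-W+1$, and let $\bar A$ consist of the last $m$ rows of $A$. These rows are complete shifted copies of the filter. Hence they are linearly independent, and $(\bar A\bar A^T)_{j,l}=\langle|a|^2\cos((j-l)\theta)\rangle$.

For a real symmetric $m\times m$ matrix $M$ and the unit vector $u_\theta=m^{-1/2}(e^{ij\theta})_{j=1}^m$, define

$$\widetilde M(\theta)=u_\theta^*Mu_\theta=\frac1m\sum_{j,l}M_{j,l}\cos((j-l)\theta).$$

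Then

$$\langle\widetilde M\rangle=\tfrac1m\operatorname{tr}M,\qquad\langle|a|^2\widetilde M\rangle=\tfrac1m\operatorname{tr}(\bar A^TM\bar A).\tag{2}$$

**Lemma 2.** $\displaystyle\int_0^\pi|\widetilde M'(\theta)|\,d\theta\le\frac{2\pi}m\sum_{t=1}^{m-1}\|M^{(t)}\|_*$.

*Proof.* A pair $j>l$ occurs in exactly $j-l$ of the blocks $M^{(t)}$. Therefore

$$\widetilde M'=-\frac2m\sum_t\operatorname{Im}F_t,\qquad F_t(\theta)=\sum_{l\le t<j}M_{j,l}e^{i(j-l)\theta}.$$

If $M^{(t)}=vw^T$ for real unit vectors $v,w$, then $|F_t|=|\sum_jv_je^{ij\theta}|\,|\sum_lw_le^{il\theta}|$. In this case $\langle|F_t|\rangle\le1$ by Cauchy–Schwarz and Parseval. The singular value decomposition gives $\langle|F_t|\rangle\le\|M^{(t)}\|_*$ in general. ∎

Both lower bounds come from the next lemma. In it, $\Sigma$ measures the size of the noise and $K$ measures the privacy loss.

**Lemma 3.** *Let $\Sigma,K$ be positive definite and $0\le\alpha<\beta$. Let $(J_s)_{\alpha<s\le\beta}$ be a bounded measurable family of real symmetric matrices such that, for all $s$ and $\theta$,*

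$$\frac1{\widetilde\Sigma+s}\le\widetilde J_s\le\frac1{1/\widetilde K+s}.\tag{3}$$

*Suppose $\int_\alpha^\beta\|J_s^{(t)}\|_*\,ds\le V$ for every $t$. Then for every $k\ge1$,*

$$\Phi_k^2\le e^{2\pi V/k}\Big(\frac{\operatorname{tr}\Sigma}m+\alpha\Big)\Big(\frac{\operatorname{tr}(\bar A^TK\bar A)}m+\frac{\|g\|_2^2}\beta\Big).$$

*Proof.* Define $S(\theta)=\beta\exp\big(-\int_\alpha^\beta\widetilde J_s(\theta)\,ds\big)$. Integrating (3) gives

$$S\le\beta\,\frac{\widetilde\Sigma+\alpha}{\widetilde\Sigma+\beta}\le\widetilde\Sigma+\alpha,\qquad\frac1S\le\frac1\beta\cdot\frac{1/\widetilde K+\beta}{1/\widetilde K+\alpha}\le\widetilde K+\frac1\beta.\tag{4}$$

By Lemma 2, the continuous function $\ln S$ has total variation at most $2\pi V$ on $[0,\pi]$. Split $[0,\pi]$ into at most $k$ intervals, each carrying variation at most $2\pi V/k$. On each such interval $B$,

$$|B|\int_B|a|^2\le e^{2\pi V/k}\int_BS\,\int_B\frac{|a|^2}S.$$

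Taking square roots, summing and applying Cauchy–Schwarz gives $\Phi_k^2\le e^{2\pi V/k}\langle S\rangle\langle|a|^2/S\rangle$. Now use (4) and (2). ∎

### B. Few words give few bins

*Proof of Theorem 1(a).* Let $\bar L$ be the last $m$ rows of $L$. Since $\bar A=\bar LR$ has full row rank, $\Sigma=\bar L\bar L^T$ is invertible. Put $K=\Sigma^{-1}$. The matrix $\bar L^TK\bar L$ is an orthogonal projection, so

$$\operatorname{tr}(\bar A^TK\bar A)\le\|R\|_F^2\le n\|R\|_{1\to2}^2.$$

Rescale $L$ and $R$ so that $\operatorname{tr}\Sigma=\operatorname{tr}(\bar A^TK\bar A)$, and call this value $m\gamma$. Since $\widetilde\Sigma\widetilde K\ge1$, (2) and Cauchy–Schwarz give $\gamma\ge\Gamma$. Thus, regardless of space,

$$\Gamma^2\le\gamma^2\le(n/m)^2\,\mathrm{MeanSE}.\tag{5}$$

Let $J_s=(\Sigma+sI)^{-1}$. The function $1/(\lambda+s)$ is convex in $\lambda$ and concave in $1/\lambda$. Jensen's inequality in an eigenbasis of $\Sigma$ therefore gives (3).

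Outputs after any step depend on the entries of $\mathbf z$ already read only through the state. So $\Sigma^{(t)}$ has rank at most $q$. For a positive definite $2\times2$ block matrix $M$ we have $(M^{-1})_{21}=-M_{22}^{-1}M_{21}(M^{-1})_{11}$, so $J_s^{(t)}$ also has rank at most $q$. It is a block of $J_s-I/(2s)$, whose operator norm is at most $1/(2s)$. Hence Lemma 3 applies with $V=\frac q2\ln(\beta/\alpha)$.

Take $\alpha=\xi\gamma/4$ and $\beta=4W\gamma/\xi$. Then $\|g\|_2^2/\beta\le\xi\gamma/4$ by (1) and (5), and the stated $k$ satisfies $2\pi V/k\le\xi/2$. We get

$$\Phi_k^2\le e^{\xi/2}(1+\xi/4)^2\gamma^2\le e^\xi\gamma^2,$$

and (5) finishes the proof. ∎

### C. Few bits give few bins

Call a random vector $U\in\mathbb R^m$ *smoothed* if it is the sum of a vector with finite second moments and an independent $\mathcal N(0,\lambda I)$ vector, for some $\lambda>0$. It has a smooth positive density $p$ and finite differential entropy $\mathsf h(U)$, in nats. Its score $\rho_U=\nabla\ln p(U)$ has mean zero, and its Fisher information matrix $J(U)=\mathbb E[\rho_U\rho_U^T]$ satisfies $J(U)\preceq I/\lambda$. We use four classical facts.

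**Fact 1.** *Let $U$ be smoothed, let $Z\sim\mathcal N(0,I)$ be independent of $U$, and put $U_s=U+\sqrt sZ$.*

1. *(Cramér–Rao)* $J(U)\succeq\operatorname{Cov}(U)^{-1}$.
2. *(Stam, Blachman; see [20])* $\rho_{U_s}=\mathbb E[\rho_U\mid U_s]=\mathbb E[-Z/\sqrt s\mid U_s]$ *for $s>0$.*
3. *(de Bruijn; see [20])* $\mathsf h(U_\beta)-\mathsf h(U)=\frac12\int_0^\beta\operatorname{tr}J(U_s)\,ds$.
4. *(Local asymptotic normality [21, Theorem 7.2 and Lemma 7.6]) Fix $v\in\mathbb R^m$ and let $\iota=v^TJ(U)v$. For independent copies $U^1,\dots,U^d$ of $U$, the sum $\Lambda_d=\sum_j\ln\big(p(U^j-v/\sqrt d)/p(U^j)\big)$ converges in distribution to $\mathcal N(-\iota/2,\iota)$ as $d\to\infty$.*

Fix a private $b$-bit generator, which we may assume has finite error. Let $U$ be its last $m$ outputs plus independent $\mathcal N(0,\lambda I)$ noise. Put $\Sigma=\operatorname{Cov}(U)$, $K=J(U)$ and $J_s=J(U_s)$. We first use privacy, and then the memory bound.

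**Lemma 4.** $\operatorname{tr}(\bar A^TK\bar A)\le n/C_{\varepsilon,\delta}$.

*Proof.* Let $v\ne0$ be a column of $\bar A$, and let $\iota=v^TKv$. Compare the zero stream with the stream whose corresponding row is $(1,\dots,1)/\sqrt d$. After post-processing, the outputs are $d$ independent copies of $U$ and of $U+v/\sqrt d$, respectively. Privacy therefore gives

$$\mathbb E\big[(1-e^{\varepsilon+\Lambda_d})_+\big]\le\delta.$$

The integrand is bounded and continuous in $\Lambda_d$, so by Fact 1(4) the inequality also holds for a $\mathcal N(-\iota/2,\iota)$ variable. That is exactly the condition for the Gaussian mechanism with sensitivity 1 and variance $1/\iota$ to be $(\varepsilon,\delta)$-DP. Hence $\iota\le1/C_{\varepsilon,\delta}$. Sum over the columns. ∎

**Lemma 5.** *For all $t$ and $\beta$, we have $\int_0^\beta\|J_s^{(t)}\|_*\,ds\le b\ln2$.*

*Proof.* Let $\sigma$ be the generator's state between coordinates $t$ and $t+1$ of $U$. Conditioned on any value of $\sigma$, the vector $U_s$ is smoothed, and its first $t$ coordinates are independent of the rest. So the conditional Fisher information matrix, averaged over $\sigma$, is block diagonal. Call it $J_s^\sigma$.

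Differentiating the mixture density shows that $\rho_{U_s}$ is the expectation, given $U_s$, of the conditional score. Thus $D_s=J_s^\sigma-J_s$ is positive semidefinite, and $D_s^{(t)}=-J_s^{(t)}$. Write $D_s=GG^T$, and split the rows of $G$ after position $t$ into $G_1$ and $G_2$. Then

$$\|J_s^{(t)}\|_*=\|G_2G_1^T\|_*\le\|G_1\|_F\|G_2\|_F\le\tfrac12\operatorname{tr}D_s.$$

Apply Fact 1(3) with and without conditioning on $\sigma$. Writing $\mathsf I$ for mutual information, we obtain

$$\frac12\int_0^\beta\operatorname{tr}D_s\,ds=\mathsf I(\sigma;U)-\mathsf I(\sigma;U_\beta)\le b\ln2.\qquad∎$$

*Proof of Theorem 1(b).* Fact 1(1) gives $J_s\succeq(\Sigma+sI)^{-1}$, which implies the left inequality in (3). By Fact 1(2), for every real $c$,

$$\rho_{U_s}=\mathbb E\big[c\rho_U-(1-c)Z/\sqrt s\ \big|\ U_s\big].$$

Conditional expectation contracts second moments, so $\widetilde J_s\le c^2\widetilde K+(1-c)^2/s$. Choosing $c=1/(1+s\widetilde K(\theta))$ gives the right inequality in (3).

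Lemma 3 with $\alpha=0$, together with Lemmas 4 and 5, now yields

$$\Phi_k^2\le2^{2\pi b/k}\Big(\frac{\mathbb E\|Y\|_2^2}m+\lambda\Big)\Big(\frac n{mC_{\varepsilon,\delta}}+\frac{\|g\|_2^2}\beta\Big).$$

Let $\lambda\to0$ and $\beta\to\infty$, and note that $2\pi\ln2<5$. ∎

### D. Frequency binnings are space efficient

**Lemma 6.** *There is a spectrum $S$ of degree $O(k\log^2(kW/\xi))$ with $\langle S\rangle\langle|a|^2/S\rangle\le(1+\xi)\Phi_k^2$.*

*Proof.* Scale $g$ so that $\Gamma=1$. Then $\Phi_k\ge1$ and $|a|\le W$. Take an optimal binning, and let the step function $v$ equal the root mean square of $|a|$ on each bin. Then $0<v\le W$ and $\langle v\rangle=\langle|a|^2/v\rangle=\Phi_k$.

For an integer $\ell\ge1$, define

$$p(x)=\prod_{j=0}^{\ell}(x+2^{1-j})^{2\ell},\qquad H(x)=\frac{p(x)}{p(x)+p(-x)}.$$

The denominator is positive on $\mathbb R$, and $0\le H(x)=1-H(-x)\le1$. For $x\in[2^{1-\ell},2]$, one of the numbers $2^{1-j}$ lies in $[x,2x]$. Its factor in $p(-x)/p(x)$ is at most $9^{-\ell}$, and all other factors are at most 1. So $1-H(x)\le9^{-\ell}$ on this range. For $c\in[-1,1]$, the set of $\theta$ with $|\cos\theta-c|<2^{1-\ell}$ has length $O(2^{-\ell/2})$. Hence

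$$\big\langle\,|H(\cos\theta-c)-\mathbf 1[\cos\theta>c]|\,\big\rangle=O(2^{-\ell/2}).$$

Almost everywhere, $\sqrt v$ is a linear combination of the constant 1 and at most $k-1$ such indicators, with coefficients of size at most $\sqrt W$. Replace each indicator by its approximation. This gives a rational function $w$ of $\cos\theta$, of degree $O(k\ell^2)$, with $|w|\le k\sqrt W$ and

$$\Delta:=\langle|w^2-v|\rangle=O(k^2W2^{-\ell/2}).$$

Let $\eta=\xi/5$, and choose $\ell=O(\log(kW/\xi))$ so that $\Delta\le\eta^3/W^2$. The spectrum $S=w^2+\eta$ satisfies $\langle S\rangle\le\Phi_k+2\eta$ and

$$\langle|a|^2/S\rangle\le\langle|a|^2/(v+\eta)\rangle+W^2\Delta/\eta^2\le\Phi_k+\eta.$$

The product is at most $(1+\xi)\Phi_k^2$. ∎

To pass from words to bits we must make the state discrete. The next lemma does so while keeping the noise exactly Gaussian.

**Lemma 7.** *A factorization of space complexity $q$ yields a private generator with $O(q\log(n/\xi))$ bits whose error at each step is larger by a factor of at most $1+\xi$.*

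*Proof.* At each step, choose coordinates on the subspace of reachable states in which the state is standard Gaussian. Modify the algorithm by adding independent $\mathcal N(0,\mu^2I)$ noise to the state after every step, with $\mu^2=\xi/n$.

By linearity this adds an independent Gaussian vector to the output, so privacy is preserved. In the original algorithm, the contribution of any one state to a later output has variance at most that of the output. Each perturbation therefore adds at most $\mu^2$ times that variance, and all of them together add at most a $\xi$ fraction. Likewise, every state coordinate keeps variance at most 2.

Let $X$ and $X'$ be one state coordinate before and after a perturbation, in units of $\mu$. Denote their integer parts by $j,j'$ and their fractional parts by $u,u'$. Draw $N$ from the Poisson distribution with mean $uu'$, and store only $(j,j',N)$. Given $X$ and the past, the joint density of $(X',N)$ is

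$$\frac1{\sqrt{2\pi}}\exp\Big(-\tfrac12(j'-j+u'-u)^2-uu'\Big)\frac{(uu')^N}{N!}.$$

The terms in $uu'$ cancel in the exponent. For a fixed triple $(j,j',N)$, the density is therefore a function of $u$ times a function of $u'$. So, given the triple, $X'$ is independent of $X$ and the past.

Do this independently for each coordinate. The next step can resample the perturbed state from the triples without changing the law of the output. Each stored integer has second moment $O(n/\xi)$, and hence entropy $O(\log(n/\xi))$. ∎

Lemmas 6, 1 and 7, applied with $\xi/3$, prove Theorem 1(c). Corollary 1 follows by using the value of $k$ from (a) or (b) in (c).

## IV. Applications to windows and decaying sums

### A. Sliding windows need nearly linear space

For the all-ones filter, $|a(\theta)|=|\sin(W\theta/2)|/\sin(\theta/2)$. Define the decreasing function

$$\psi(x)=\frac4{\pi^2}\ln x+\frac{\sqrt2}\pi\ln\frac Wx.$$

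**Lemma 8.** *For all $k$ we have $\Phi_k\ge\psi(k)-O(1)$. For large $W$ and $\ln^3W\le k\le W$ we have $\Phi_k\le\psi(k)+O(\ln\ln W)$.*

*Proof.* Let $F(\theta)=2|\sin(W\theta/2)|/\theta$. Since $F\le|a|\le F+1$, replacing $|a|$ by $F$ changes any cost by at most 1. For $j=1,\dots,W$, call $[(j-1)\pi/W,\,j\pi/W]$ *cell $j$*. On every cell, $|\sin(W\theta/2)|$ has mean $2/\pi$ and root mean square $1/\sqrt2$.

For the lower bound, refine a binning with at most $k$ bins by adding all cell boundaries. Fewer than $k$ cells are split. On cell $j$ we have $2/\theta\ge2W/(\pi j)$. The cell therefore contributes at least $\sqrt2/(\pi j)$ if it is not split, and at least $4/(\pi^2j)$ in any case. The total is at least

$$\frac{\sqrt2}\pi\sum_{j\le W}\frac1j-\Big(\frac{\sqrt2}\pi-\frac4{\pi^2}\Big)\sum_{j\le k}\frac1j\ \ge\ \psi(k)-O(1).$$

For the upper bound, let $r=\lceil\ln W\rceil$ and $\ell=\lfloor k/(2r)\rfloor\ge r$. Cell 1 forms one bin and contributes at most 1. Split each cell $j=2,\dots,\ell$ into $r$ equal bins. On each of these the sine varies by at most $\pi/(2r)$, so cell $j$ contributes at most $(4/\pi^2+1/r)/(j-1)$.

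Group the remaining cells, letting a bin that starts after cell $j$ take the next $\lfloor j/r\rfloor$ cells, or all that are left. This makes $O(\ln^2W)$ further bins, and each cell $l$ in them accounts for at most $(1+1/r)\sqrt2/(\pi l)$.

In total there are at most $k$ bins, of cost at most $\psi(\ell)+O(1)=\psi(k)+O(\ln\ln W)$. ∎

*Proof of Theorem 2.* Take $\xi=1/\ln W$. Theorem 1(a) and (b) bound the square root of the error from below by $(1-O(1/\ln W))\Phi_k$, for some $k=O(q\ln^2W)$. Theorem 1(c) bounds it from above by $(1+\xi)\Phi_{k'}$, for some $k'=\Theta(q/\ln^3W)$. By Lemma 8, the first bound is at least $\psi(q)-O(\ln\ln W)$ and the second is at most $\psi(q)+O(\ln\ln W)$. ∎

**Remark 1.** The same cell estimates give the classical value $\Gamma=\frac4{\pi^2}\ln W+O(1)$. The polynomial $\sum_{t<W}x^t$ has no zeros in the open unit disc, so Parseval's identity applied to its square root gives $\mathrm{MaxSE}(\sqrt A,\sqrt A)\le\Gamma^2$. Coming within $1+\xi$ of this in space $W^s$ requires

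$$1-s\le\frac{\sqrt{1+\xi}-1}{\pi/\sqrt8-1}+o(1)\le4.6\,\xi+o(1).$$

This gives the bound $n^{1-5\xi}$ stated in the introduction.

**Remark 2.** Without monotonicity the price of small space is unbounded. Let $W=MP$, and let $g$ be the indicator of $\{0,P,\dots,(M-1)P\}$. On each of $P$ cells of length $\pi/P$, the mean of $|a|^2$ is $M$. The same refinement argument gives $\Phi_k\ge(1-k/P)\sqrt M$. For $n/W\to\infty$, a private generator with $o(P)$ bits thus has error at least $(1-o(1))M$, as independent noise does, whereas $\Gamma^2=O(\log^2M)$.

### B. No decaying sum is harder than the sliding window

For a bounded function $F\ge0$, let $N_q(F)=\inf_S\frac12\langle S+F^2/S\rangle$, where $S$ ranges over spectra of degree $q$. Optimizing the scale of $S$ shows that $N_q(F)^2=\inf_S\langle S\rangle\langle F^2/S\rangle$. By Lemma 1, it suffices to bound $N_q(|a|)$.

We have $N_0(F)=\langle F^2\rangle^{1/2}$. The inequality $(F_1+F_2)^2/(S_1+S_2)\le F_1^2/S_1+F_2^2/S_2$ gives

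$$F\le F_1+F_2\quad\Longrightarrow\quad N_{q_1+q_2}(F)\le N_{q_1}(F_1)+N_{q_2}(F_2).\tag{6}$$

We build our spectrum from the Poisson kernels

$$P_\tau(\theta)=\frac{\sinh\tau}{\cosh\tau-\cos\theta},\qquad\tau>0.$$

These are spectra of degree 1 with $\langle P_\tau\cos(t\theta)\rangle=e^{-\tau|t|}$. They satisfy

$$|\partial_\tau\ln P_\tau|=|\coth\tau-P_\tau|\le\frac1{\sinh\tau}\le\frac1\tau.\tag{7}$$

Let $d\nu=d\tau/(2\pi\sinh(\tau/2))$, so that $d\nu\le d\tau/(\pi\tau)$. The substitution $y=\sinh(\tau/2)$ gives

$$\int_0^{\tau_0}P_\tau(\theta)\,d\nu=\frac1{|1-e^{i\theta}|}\cdot\frac2\pi\arctan\frac{\sinh(\tau_0/2)}{\sin(\theta/2)}.\tag{8}$$

Write $\|h\|_{p,\tau}=\langle P_\tau|h|^p\rangle^{1/p}$ and $\kappa=\pi/\sqrt8$.

**Lemma 9.** *Let $h=\sum_{t\ge1}p_t(1-e^{it\theta})$ be a finite sum with all $p_t\ge0$. Then*

$$\|h\|_{2,\tau}\le\kappa\Big(\|h\|_{1,\tau}+2\sum_tp_te^{-\tau t}\Big).$$

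*Proof.* We may assume $\sum_tp_t=1$. Put $f=1-h$, $\omega=\sum_tp_te^{-\tau t}$ and $r=\|f\|_{2,\tau}\le1$. Then $\|h\|_{2,\tau}^2=1-2\omega+r^2\le1+r^2$.

For $|w|\le1$ we have $\sqrt{1-w}=1-\sum_{j\ge1}c_jw^j$, with $c_j>0$ and $\sum_jc_j=1$. Expand $|h|=|1-\sum_jc_jf^j|^2$ and average against $P_\tau$.

The linear terms contribute $-2\sum_jc_j\omega^j\ge-2\omega$. Each cross term $\langle P_\tau\operatorname{Re}(f^j\bar f^{\,l})\rangle$ is non-negative, because $f$ and $P_\tau$ have non-negative Fourier coefficients. The diagonal terms satisfy $\langle P_\tau|f|^{2j}\rangle\ge r^{2j}$ by Jensen's inequality. Using Parseval's identity, we get

$$\|h\|_{1,\tau}+2\omega\ge1+\sum_jc_j^2r^{2j}=\langle|1-re^{i\theta}|\rangle=\sqrt{1+r^2}\,\big\langle\sqrt{1-u\cos\theta}\big\rangle,$$

where $u=2r/(1+r^2)\in[0,1]$. The last average is an even, concave function of $u\in[-1,1]$. It is therefore at least its value at $u=1$, which is $1/\kappa$. ∎

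**Lemma 10.** *For a non-negative, non-increasing filter and $\eta\in(0,1)$, there is $q=O(\eta^{-1}\log W)$ with $N_q(|a|)\le e^\eta\kappa\Gamma+O(g_0)$.*

*Proof.* The function $h=(1-e^{i\theta})a$ has the form in Lemma 9, with $p_t=g_{t-1}-g_t$ and $\sum_{t\ge1}p_t=g_0$. By (8),

$$|a|=\int_0^\infty P_\tau|h|\,d\nu,\qquad\Gamma=\int_0^\infty\|h\|_{1,\tau}\,d\nu.\tag{9}$$

Fix $\tau$. Apply Lemma 9 to the terms of $h$ with $t>1/\tau$. Bound the other terms using $\|1-e^{it\theta}\|_{1,\tau}\le\|1-e^{it\theta}\|_{2,\tau}\le\sqrt{2\tau t}$. The triangle inequality gives

$$\|h\|_{2,\tau}\le\kappa\|h\|_{1,\tau}+O\Big(\sum_tp_t\,\chi(\tau t)\Big),$$

where $\chi(x)=\sqrt x$ for $x\le1$ and $\chi(x)=e^{-x}$ otherwise. Since $\int_0^\infty\chi(x)\,dx/x$ is finite,

$$\int_0^\infty\|h\|_{2,\tau}\,d\nu\le\kappa\Gamma+O(g_0).\tag{10}$$

Now split the first integral in (9) into three ranges.

- The part with $\tau>1$ is $O(g_0)$ pointwise, so it has $N_0=O(g_0)$.
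- By (8) and $|a|\le Wg_0$, the part with $\tau<W^{-2}$ is $O\big(Wg_0\min\{1,W^{-2}/\theta\}\big)$. It also has $N_0=O(g_0)$.
- Cut $[W^{-2},1]$ into $q=\lceil2\eta^{-1}\ln W\rceil$ intervals, each with endpoint ratio at most $e^\eta$. Let $E$ be one of them, with geometric midpoint $\tau'$. By (7), its part is at most $e^{\eta/2}\nu(E)P_{\tau'}|h|$. Taking $S=P_{\tau'}$ and using (7) again, this part has
$$N_1\le e^{\eta/2}\nu(E)\|h\|_{2,\tau'}\le e^\eta\int_E\|h\|_{2,\tau}\,d\nu.$$

Add the parts using (6), and apply (10). ∎

It remains to remove the additive term. We do this by treating the start of the filter separately.

*Proof of Theorem 3.* Fix $\eta\in(0,1/3)$. Hardy's inequality [22, Section 3.6] states that $\sum_{t\ge0}|g_t|/(t+1)\le\pi\Gamma$. The series $\sum_{t\ge2}1/((t+1)\ln t)$ diverges. So there is an integer $T\ge1/\eta$, bounded in terms of $\eta$ alone, with $g_T\ln T\le\eta\Gamma$.

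Write $a=a_1+a_2$, where $a_2$ belongs to the non-increasing filter $\min\{g_t,g_T\}$. Then $a_1$ has degree less than $T$, with $|a_1|\le T\Gamma$, and $|a_2|\le\pi g_T/\theta$. Using the first bound for $\theta<T^{-2}$ and the second elsewhere,

$$\langle\min\{|a_1|,|a_2|\}\rangle\le\Gamma/T+g_T\ln(\pi T^2)=O(\eta\Gamma).$$

Since $|a_1|+|a_2|\le|a|+2\min\{|a_1|,|a_2|\}$, it follows that

$$\langle|a_1|\rangle+\langle|a_2|\rangle\le(1+O(\eta))\Gamma.$$

The even function $|a_1|$ is $T^2\Gamma$-Lipschitz. By Jackson's theorem, there is a cosine polynomial $S$ of degree $q_1=O(T^2/\eta)$ with $|a_1|<S\le|a_1|+\eta\Gamma$. Thus $N_{q_1}(|a_1|)\le\langle|a_1|\rangle+\eta\Gamma$.

The filter of $a_2$ starts at $g_T\le\eta\Gamma$. So Lemma 10 gives $N_{q_2}(|a_2|)\le e^\eta\kappa\langle|a_2|\rangle+O(\eta\Gamma)$, with $q_2=O(\eta^{-1}\log W)$.

By (6), $N_{q_1+q_2}(|a|)\le(\kappa+O(\eta))\Gamma$. Take $\eta$ to be a small multiple of $\min\{\xi,1\}$ and apply Lemma 1. The constant $\kappa^2=\pi^2/8$ is optimal by Theorem 2 and Remark 1. ∎

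## V. Conclusion and discussion

On long streams, the number of frequency bins determines how much memory the noise for a private convolution needs, up to polylogarithmic factors. Time variation, nonlinearity and non-Gaussian noise save at most such factors over rational Toeplitz matrices. The nearly optimal error that Andersson and Pagh obtain in small space is unattainable for sliding windows, while a factor arbitrarily close to $\pi^2/8$ is attainable for every decaying sum.

Two questions remain. We do not know whether the logarithmic factors in Corollary 1 can be replaced by a constant depending on $\xi$. We also do not know the exact trade-off when $n$ is a constant multiple of $W$, where the ends of the stream affect the leading constant.
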